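# Learning Network Couplings from Relative Positions under Bounded Noise: Minimax Rates and the Cost of Discarding the Centroid

Claude

*Autonomous unpublished manuscript*

**Abstract.** Amini, Sun and Motee remove the centroid of a noisy network of $n$ agents and learn its Lipschitz coupling function from one trajectory of length $T$ with error $O((\log T/T)^{1/4})$. We determine how far this can be improved. Consider a fixed contractive network whose noise has i.i.d. bounded entries with a density of bounded variation. No estimator based on relative positions has worst-case error of smaller order than $(T\log T)^{-1/3}$. If the density is also bounded below on its known support $[-\omega,\omega]$, as for uniform noise, a convex program attains this rate without a coercivity assumption.

For such noise we also find the dependence on $n$. Take bounded-degree graphs, agents in dimension at least two, and a coupling that is unknown on a fixed, sufficiently long interval. The minimax rate is then $(nT)^{-1/2}$ for $T\le n$ and $(n^2T\log(eT/n))^{-1/3}$ for $T\ge n$. This holds in empirical $L^p$ for $1\le p<2$, and for $p=2$ when $T\ge n\log^4 n$. For $p<2$, discarding the centroid costs only a constant factor if and only if $T=O(n)$.

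## I. Introduction

Many networks of agents are measured only in relative terms. Vehicles in a platoon sense the gaps between them, and robots without a global reference sense each other. Since interaction laws usually depend only on relative positions, it is natural to expect that nothing else is needed to learn them.

Nonparametric learning of such laws from many trajectories was developed in [2]. For $M$ independent snapshots of a fixed number of agents, Wang, Seroussi and Lu [3] obtained the minimax rate under a coercivity condition. For Lipschitz couplings it is $M^{-1/3}$. Their lower bound needs a finite Kullback–Leibler divergence between the noise and its translates, which excludes every bounded noise. Ziemann, Sandberg and Matni [4] proved the corresponding upper bound $T^{-1/3}$ for least squares along one stable trajectory. Noise whose density jumps at the ends of its support permits faster rates: $T^{-1}$ for linear systems [5], [6], and the exponent $1/2$ in Lipschitz regression [7].

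Our starting point is the work of Amini, Sun and Motee [1] on networks with bounded noise. They note that the motion of the centroid does not involve the coupling function, regard it as uninformative, and project it out. Under a coercivity condition, they then prove the rate $(\log T/T)^{1/4}$ for least squares. The projection changes the noise, however. Its entries become dependent, and its density loses its jumps. The results above do not give the optimal rate for this experiment.

We make three contributions. First, we prove a lower bound, explicit in $n$ and $T$, for every bounded noise with a density of bounded variation; see Theorem 1. Second, when the density is bounded below on $[-\omega,\omega]$, we match it with a logarithmic barrier estimator. For a fixed network, in the norm of [1], the exact rate is $(T\log T)^{-1/3}$; see Theorem 4. On bounded-degree graphs in dimension $d\ge2$, the bounds match uniformly in $n$ in the empirical $L^p$ norms, $1\le p\le2$, except for a factor of at most $\sqrt{\log n}$ when $p=2$ and $T<n\log^4n$; see Theorem 3. For long trajectories the effective sample size grows quadratically in $n$, up to a logarithm. Third, for the same noise, we show that the centroid is informative: keeping it improves the exponent of $T$ from $1/3$ to $1/2$; see Proposition 3.

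Several ideas come from earlier work. The logarithmic gain for a density that vanishes linearly at its boundary was found by Woodroofe [8] for a location parameter. The reduction from bounded variation to uniform densities is due to Bobkov, Chistyakov and Götze [9]. Our estimator is a variant of the analytic center, which is studied for finitely many parameters in [10], [11]. We also use offset inequalities [12], [4], the Hellinger process [13], Assouad's method [14], and conditional independence as a source of coercivity [3].

*Mathematical Notations:* For $y\in\mathbb R^n$, let $\operatorname{osc}(y)=\max_i y_i-\min_i y_i$. The subscript $\perp$ means that the average over agents has been subtracted. The squared Hellinger distance between densities is $H^2=\int(\sqrt{q_0}-\sqrt{q_1})^2$, and $P\wedge P'$ is the largest measure below both $P$ and $P'$.

## II. Problem Statement

We consider $n\ge2$ agents with states $x^i_t\in\mathbb R^d$, governed by
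$$x_{t+1}=x_t+hF_\phi(x_t)+hw_t,\qquad x_0=0,\tag{1}$$
where
$$F_\psi(x)_i=\sum_{j}k_{ij}\,\psi(\|x^j-x^i\|)\,(x^j-x^i).$$
The weights $k_{ij}$ and the step $h$ are known. The coupling function $\phi$ is an unknown element of a class $\mathcal H$.

The drift sums to zero over the agents and depends only on $x_\perp$. Hence $x_{t,\perp}$ is a Markov chain, and it is the one studied in [1]. A *relative estimator* is any measurable function of $x_{1,\perp},\dots,x_{T+1,\perp}$.

Let $N_e$ be the number of edges and $r^{ij}_t=\|x^j_t-x^i_t\|$. Let $\rho_T$ be the empirical distribution of the $N_eT$ edge lengths at times $1,\dots,T$. For a probability measure $\mu$ and $1\le p\le2$, set
$$\|\psi\|_{p,\mu}=\Big(\int_{[0,R]}|r\psi(r)|^p\,\mu(dr)\Big)^{1/p}.$$
The case $p=2$ is the norm of [1].

The *problem* is to find the order of the minimax risk
$$\mathcal R_p=\inf_{\tilde\phi}\ \sup_{\phi\in\mathcal H}\ \mathbb E\|\tilde\phi-\phi\|_{p,\rho_T}$$
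over relative estimators, and of its analogue for the stationary distribution of the edge lengths.

## III. Properties of the Dynamical Network

**Assumption 1.** The class $\mathcal H$ consists of all $S$-Lipschitz functions from $[0,R]$ to $[s_0,S_0]$, where $S>0$ and $0<s_0<S_0$. Beyond $R$, they are all extended by the same known measurable function with values in $[s_0,S_0]$.

**Assumption 2.** The graph is undirected, simple and connected. Its degrees are at most $D$, its nonzero weights lie in $[k_0,K]$ with $k_0>0$, and $\vartheta:=hDKS_0<1$.

**Assumption 3.** The scalar entries of $w_0,w_1,\dots$ are i.i.d. with mean zero. Their density $g$ vanishes outside $[-\omega,\omega]$ and has total variation at most $V$ on $\mathbb R$.

The upper bounds need one more condition.

**Assumption 4.** The density satisfies $g\ge g_0>0$ on $[-\omega,\omega]$.

The positive constants $c,C$, and those implicit in $\asymp$, depend only on $d$, $p$, $h$ and the parameters in these assumptions. In particular, they do not depend on $n$, $T$ or $\phi$. In statements about a *fixed network*, they may also depend on the graph and on $g$.

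**Example 1.** Uniform noise, which is used in the simulations of [1], satisfies Assumptions 3 and 4. So does a symmetrically truncated Gaussian. Chains and planar grids of all sizes satisfy Assumption 2 with common parameters. The complete graph is covered as a fixed network.

Write $F_\phi(x)=-L_xx$, where $L_x$ is the Laplacian with weights $k_{ij}\phi(r^{ij})$. Let $\lambda_2>0$ be the algebraic connectivity for the weights $k_{ij}$. On centered configurations, the spectrum of $hL_x$ lies in $[hs_0\lambda_2,2\vartheta]$. Define
$$\zeta=\max\{1-hs_0\lambda_2,\ 2\vartheta-1\}<1,\qquad B=\frac{h\omega\sqrt{nd}}{1-\zeta}.$$

**Proposition 1.** *For a fixed network satisfying Assumptions 1–3, the ball $\|x_\perp\|\le B$ is invariant. On it, the projected chain has a unique stationary law $\pi$, and*
$$\|\mathbb P^t(x,\cdot)-\pi\|_{TV}\le Ce^{-ct}$$
*for every $x$ in the ball and every $\phi\in\mathcal H$.*

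We write $\rho$ for the law under $\pi$ of the length of a uniformly chosen edge. The number $2B$ corresponds to the learning radius of [1]. When $R\ge2B$, no distance exceeds $R$, and the extension in Assumption 1 plays no role.

In this setting coercivity can be proved, so it need not be assumed.

**Proposition 2.** *Let Assumptions 1–3 hold, and let $\psi$ be bounded, measurable and zero beyond $R$.*

*(a) If $d\ge2$, then for every edge $\{i,j\}$ and every value of $x_{t-1}$,*
$$\mathbb E\big[|r^{ij}_t\psi(r^{ij}_t)|^p\,\big|\,x_{t-1}\big]\le C\,\mathbb E\big[\|F_\psi(x_t)_i\|^p\,\big|\,x_{t-1}\big].$$

*(b) For a fixed network with $R\ge2B$ that also satisfies Assumption 4, and for every $d\ge1$,*
$$\|\psi\|_{2,\rho}^2\le C\,\mathbb E_\pi\|F_\psi(x)\|^2 .$$

## IV. Limits of Learning from Relative Positions

The information in one step is governed by the function
$$\Psi(u)=\begin{cases}nu^2\log\dfrac{e}{nu},&0<u\le1/n,\\[1ex] u,&u\ge1/n.\end{cases}$$
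The ratio $\Psi(u)/u$ is nondecreasing and at most one.

**Lemma 1.** *Let $w\in\mathbb R^n$ have i.i.d. entries as in Assumption 3. Suppose $\delta\in\mathbb R^n$ has at most $m$ nonzero entries, each of modulus at most $\eta$. Then the laws of $w_\perp$ and $(w+\delta)_\perp$ satisfy $H^2\le Cm\Psi(\eta)$.*

Let $\epsilon=\epsilon_{n,T}$ be the solution of
$$nT\epsilon\,\Psi(\epsilon)=1.\tag{2}$$
Then $(nT)^{-1/2}\le\epsilon<1$. For $T\ge n$, the number $y=n\epsilon\le1$ solves $y^3\log(e/y)=n/T$, so $y^3\le n/T\le y^2$. Consequently,
$$\epsilon_{n,T}\asymp\begin{cases}(nT)^{-1/2},&T\le n,\\ \big(n^2T\log(eT/n)\big)^{-1/3},&T\ge n.\end{cases}\tag{3}$$

**Theorem 1.** *Let Assumptions 1–3 hold, and suppose that*
$$R^2\ge\frac{4hd\omega^2}{(1-\vartheta)k_0s_0}.\tag{4}$$
*Then $\mathcal R_p\ge c\,\epsilon_{n,T}$ for all $d\ge1$, $n\ge2$, $T\ge1$ and $1\le p\le2$.*

Condition (4) ensures that the edge lengths spend a fixed fraction of the time in $[0,R]$. The bound holds separately for each admissible graph and each admissible density.

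## V. Learning Procedure

Let $v_t=(x_{t+1,\perp}-x_{t,\perp})/h$. For a configuration $y$, let $y^{(a)}\in\mathbb R^n$ list the $a$-th coordinates of the agents. We use a measurable maximizer
$$\hat\phi_T\in\arg\max_{\psi\in\mathcal H}\ \sum_{t=1}^T\sum_{a=1}^d\log\Big(2\omega-\operatorname{osc}\big(v_t^{(a)}-F_\psi(x_{t,\perp})^{(a)}\big)\Big),\tag{5}$$
where the logarithm of a nonpositive number is $-\infty$.

The objective is concave and upper semicontinuous on the compact convex set $\mathcal H$, and it is almost surely finite at $\phi$. It depends on $\psi$ only through its values at the observed distances. Thus (5) is a finite-dimensional convex program. It uses $\omega$ but no other information about $g$. For uniform noise, it is the maximum likelihood estimator of the projected chain.

## VI. Convergence of Learning

### A. Error Convergence

We first bound the error in the drift,
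$$\mathcal E_p(\tilde\phi)=\frac1{nT}\sum_{t=1}^T\sum_{i=1}^n\|F_{\tilde\phi-\phi}(x_t)_i\|^p .$$

**Theorem 2.** *Under Assumptions 1–4, for all $d\ge1$, $n\ge2$, $T\ge1$ and $1\le p\le2$,*
$$\sup_{\phi\in\mathcal H}\mathbb E\,\mathcal E_p(\hat\phi_T)\le C\epsilon_{n,T}^p+C\,\mathbf 1_{\{p=2\}}\frac{\log n}{nT}.\tag{6}$$

### B. Convergence of the Estimator

**Theorem 3.** *Let Assumptions 1–4 hold and let $d\ge2$. Then $\sup_{\phi\in\mathcal H}\mathbb E\|\hat\phi_T-\phi\|_{p,\rho_T}^p$ also satisfies the bound (6). If (4) holds as well, then*
$$\mathcal R_p\asymp\epsilon_{n,T}$$
*for all $n,T$ when $1\le p<2$, and for $T\ge n\log^4n$ when $p=2$.*

Theorems 1–3 do not use ergodicity. They apply even when the trajectory is much shorter than the mixing time. The next result concerns the stationary norm, in which [1] proves the rate $(\log T/T)^{1/4}$.

**Theorem 4.** *Consider a fixed network satisfying Assumptions 1–3, with $R\ge2B$ and any $d\ge1$. For $T\ge2$, every relative estimator satisfies*
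$$\sup_{\phi\in\mathcal H}\mathbb E\|\tilde\phi-\phi\|_{2,\rho}\ge c\,(T\log T)^{-1/3}.$$
*If Assumption 4 holds as well, then*
$$\sup_{\phi\in\mathcal H}\big(\mathbb E\|\hat\phi_T-\phi\|_{2,\rho}^2\big)^{1/2}\le C\,(T\log T)^{-1/3}.$$

### C. The Cost of Discarding the Centroid

For comparison, the unprojected trajectory permits the exponent that is familiar from regression with irregular errors [7].

**Proposition 3.** *Let Assumptions 1–4 hold, and allow estimators to use $x_1,\dots,x_{T+1}$. If $d\ge2$, $p<2$ and (4) holds, the minimax risk in $\|\cdot\|_{p,\rho_T}$ is of order $(nT)^{-1/2}$. In the setting of Theorem 4, the minimax risk in $\|\cdot\|_{2,\rho}$ is at most $C(\log T/T)^{1/2}$.*

In the first setting, discarding the centroid therefore multiplies the risk by a bounded factor when $T\le n$. When $T\ge n$, the factor is of order
$$\frac{(T/n)^{1/6}}{\log^{1/3}(eT/n)}.$$

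**Remark 1.** The scale $1/n$ has a simple interpretation. Given the projected noise, the bounds $\pm\omega$ confine the missing common shift to an interval of length $G=2\omega-\operatorname{osc}(w)$, which is typically of order $1/n$. Changes of the drift above this scale remain about as visible as before. Below it, each step acts as one measurement with noise level $G$, which accounts for $n^2T$. The logarithm comes from the rare steps with very small $G$.

## VII. Conclusions

For a fixed network with uniform or similarly sharp-edged noise, the rate $(\log T/T)^{1/4}$ improves to $(T\log T)^{-1/3}$. No bounded noise with a density of bounded variation permits a better rate from relative positions. For growing bounded-degree networks in dimension $d\ge2$, the rate is (3), and the centroid starts to matter at $T\asymp n$.

Two gaps remain in the dependence on $n$. For $p=2$ and $T<n\log^4n$, our bounds differ by up to $\sqrt{\log n}$. For $d=1$, the upper bound that is uniform in $n$ controls only the drift.

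## Appendix A. Related Theorems

**(A1) Uniform mixtures** [9, Lemma 4.3]. A density $g$ of bounded variation is a mixture of uniform densities on random intervals $[a,b]$ such that $\mathbb E[2/(b-a)]$ equals the total variation of $g$.

**(A2) Entropy and chaining** [15, Theorem 2.7.1 and Corollary 2.2.8]. A uniformly bounded, uniformly Lipschitz class on a compact interval has covering numbers $\log N(u)\le C/u$ in the supremum norm. If a separable process $X$ is sub-Gaussian for a metric with packing numbers $N(u)$, then
$$\mathbb E\sup_{\operatorname{dist}(s,s')\le\eta}|X_s-X_{s'}|\le C\int_0^\eta\sqrt{\log N(u)}\,du.$$

**(A3) Doeblin's theorem** [16, Chapter 16]. Suppose $\mathbb P^m(x,\cdot)\ge\alpha\nu$ for all $x$, where $\alpha>0$ and $\nu$ is a probability measure. Then there is a unique stationary law $\pi$, and $\|\mathbb P^t(x,\cdot)-\pi\|_{TV}\le(1-\alpha)^{\lfloor t/m\rfloor}$.

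**(A4) Elementary martingale bounds.** If $\mathbb Ee^{X_k}\le1$ for $k=1,\dots,M$, then Jensen's inequality gives $\mathbb E\max_k(X_k)_+\le\log(1+M)$. Let $N$ be a finite sum of adapted $[0,1]$-valued variables, and let $\tilde N$ be the sum of their successive conditional means. Then
$$\mathbb Ee^{N-2\tilde N}\le1,\qquad \mathbb Ee^{\tilde N/2-N}\le1,$$
because $e^y\le1+2y$ and $e^{-y}\le1-y/2$ on $[0,1]$.

## Appendix B. Proofs

Note that $g\le V/2$ and $n/2\le N_e\le Dn/2$. Condition on the past up to $x_{t-1}$ and on the noise at time $t-1$ of every agent except $j$. Then $x^j_t-x^i_t$ has density at most $(V/2h)^d$. Under this conditioning, every Borel set $A\subset[0,R]$ therefore satisfies
$$\mathbb P(r^{ij}_t\in A)\le C|A|.\tag{7}$$

### Proof of Proposition 1

Invariance follows from $\|x_{t+1,\perp}\|\le\zeta\|x_{t,\perp}\|+h\|w_{t,\perp}\|$.

A density of bounded variation has a positive lower bound on some interval $[a-b,a+b]$. Subtracting $a$ from every noise entry does not change $w_{t,\perp}$. Choose $m$ and $0<b'\le b$ such that
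$$\zeta^{m-1}B+\frac{hb'\sqrt{nd}}{1-\zeta}\le \frac{hb}2.$$
With probability at least $c$, all noise entries of the first $m-1$ steps are within $b'$ of $a$. The projected state then has norm at most $hb/2$. After one more step, its law dominates a fixed multiple of the projection of the uniform law on $[-hb/2,hb/2]^{nd}$. Now apply (A3). ∎

### Proof of Proposition 2

Put $f(u)=\psi(\|u\|)u$. Under the conditioning used for (7), we have $F_\psi(x_t)_i=k_{ij}(f(U)+v)$, where $U=x^j_t-x^i_t$ and $v$ is constant.

*(a)* The vector $f(U)$ lies on the line $\mathbb RU$, and it vanishes when $\|U\|>R$. Suppose $v\ne0$. Since $d\ge2$, the set
$$\{u:\|u\|\le R,\ \operatorname{dist}(v,\mathbb Ru)<\alpha\|v\|\}$$
has volume $O(\alpha^{d-1})$. For a small constant $\alpha<1$, it follows that $\|f(U)+v\|\ge\alpha\|v\|$ with probability at least $1/2$. Hence $\|v\|^p\le C\,\mathbb E\|f(U)+v\|^p$, which also holds for $v=0$. The triangle inequality proves (a).

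*(b)* For $d\ge2$, integrate (a) against $\pi$ and sum over the edges.

Let $d=1$ and $a=h\omega$. Start the chain at $x\sim\pi$ and run it for $m\ge1$ steps, where $2B\zeta^m\le a/8$. Write the final value of $U$ as $z+h\xi$, where $\xi$ is the last noise entry of agent $j$. Let $\mu(z)$ and $\sigma^2(z)$ be the mean and variance of $f(z+h\xi)$ over $\xi$. Then $\mathbb E\sigma^2(z)\le C\,\mathbb E_\pi\|F_\psi\|^2$. It remains to prove $\mathbb E\mu(z)^2\le C\,\mathbb E\sigma^2(z)$.

Let $I_k$ be the closed interval with center $ka/2$ and length $a/2$, and let $\mu_k$ be the Lebesgue average of $f$ on $I_k$. Boundedly many of these intervals cover the range of $z$. Since $f$ is odd, $\mu_0=0$.

If $z\in I_k$, then $I_{k-1}$, $I_k$ and $I_{k+1}$ lie in $[z-a,z+a]$. By Assumption 4, $|\mu(z)-\mu_l|^2\le C\sigma^2(z)$ for $|l-k|\le1$. Telescoping gives, for $k\ge0$ and $z\in I_k$,
$$\mu(z)^2\le C\sigma^2(z)+C\sum_{0\le l<k}\inf_{I_l}\sigma^2.$$
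It thus suffices to show that $\mathbb P(z\in I_k)\le C\,\mathbb P(z\in I_l)$ for $0\le l<k$. Negative indices are treated in the same way.

Given $x$, the variable $z$ is a function $Z(\mathbf w)$ of the noise $\mathbf w\in[-\omega,\omega]^{nm}$. All distances are at most $R$, so $Z$ is Lipschitz, uniformly in $x$ and $\phi$. Also $|Z(0)|\le a/8$. If $Z$ takes a value in $I_k$, then by continuity it takes the value $la/2+a/8$ at some point of the cube. A neighborhood of fixed radius of that point in the cube is mapped into $I_l$, and it has probability at least $c$. In all cases, therefore, $\mathbb P(z\in I_l\mid x)\ge c\,\mathbb P(z\in I_k\mid x)$. ∎

### Proof of Lemma 1

We have $\int|g(s)-g(s-\delta_i)|\,ds\le V|\delta_i|$. Thus $H^2\le mV\eta$, even before projection. This settles the case $\eta\ge1/n$.

Let $\eta\le1/n$. By (A1) and the joint convexity of $H^2$, we may condition on i.i.d. intervals $[a_i,b_i]\subset[-\omega,\omega]$ and take $w$ uniform on their product. The numbers $\lambda_i=1/(b_i-a_i)$ are independent, with means at most $V/2$. Define
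$$G_{ij}(y)=(b_i-y_i)+(y_j-a_j),\qquad G(y)=\min_{i,j}G_{ij}(y).$$
The function $G$ is unchanged when a constant is added to all entries. The set of constants whose addition moves $y$ into the box has length $G(y)_+$. So the two projected densities are the same multiple of $G(y)_+$ and of $G(y-\delta)_+$.

Since $(\sqrt{q_0}-\sqrt{q_1})^2\le(q_0-q_1)^2/\max(q_0,q_1)$, we obtain $H^2\le A(\delta)+A(-\delta)$, where
$$A(\delta)=\mathbb E\Big(1-\frac{G(w-\delta)_+}{G(w)}\Big)_+^2.$$

Suppose $G(w-\delta)<G(w)$, and let $(i,j)$ attain the minimum at $w-\delta$. Then
$$G_{ij}(w)+\delta_i-\delta_j=G(w-\delta)<G(w)\le G_{ij}(w).$$
In particular $\delta_i\ne\delta_j$. This leaves at most $2mn$ pairs, all with $i\ne j$. Moreover,
$$1-\frac{G(w-\delta)_+}{G(w)}\le\min\Big\{1,\frac{2\eta}{G_{ij}(w)}\Big\},\qquad G_{ij}(w)\le\Gamma_{ij}+2\eta.$$
Here $\Gamma_{ij}\ge G(w)$ is the function $G$ computed from the other $n-2$ entries, with $\Gamma_{ij}=2\omega$ if $n=2$.

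The variable $\Gamma_{ij}$ is independent of $G_{ij}(w)$. For $n\ge3$, it is a sum of two minima, each of $n-2$ independent uniform variables on intervals $[0,b_k-a_k]$. Hence $\mathbb E\Gamma_{ij}\le4\omega/(n-1)\le8\omega/n$ for all $n\ge2$. The density of $G_{ij}(w)$ at $s$ is at most $\lambda_i\lambda_js$. By Jensen's inequality, the pair $(i,j)$ contributes at most
$$\lambda_i\lambda_j\,\mathbb E\int_0^{\Gamma_{ij}+2\eta}\min\Big\{1,\frac{4\eta^2}{s^2}\Big\}s\,ds\le\lambda_i\lambda_j\,\eta^2\Big(2+4\log\Big(1+\frac{4\omega}{n\eta}\Big)\Big).$$
Summing over the pairs and averaging over the intervals gives $H^2\le Cmn\eta^2\log(e/(n\eta))$. ∎

### Proof of Theorem 1

By Jensen's inequality it suffices to treat $p=1$.

*Step 1: from transitions to trajectories.* Let $P$ and $P'$ be the laws of two Markov chains with the same initial law and $T$ transitions. Let $H_t^2$ be the squared Hellinger distance between their $t$-th transitions from the current state, and put $\beta=\mathbb E_P\sum_tH_t^2$. We claim that
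$$\|P-P'\|_{TV}\le\sqrt{8\beta}.\tag{8}$$

Let $\Lambda_t$ be the square root of the likelihood ratio after $t$ transitions. Under $P$, its conditional mean is $\Lambda_{t-1}(1-H_t^2/2)$, and $\Lambda_t^2$ is a supermartingale. Stop when $\Lambda_t$ first exceeds $2$, or at time $T$, and call the stopped value $\Lambda_*$. Then $\mathbb E\Lambda_*\ge1-\beta$ and $\mathbb E\Lambda_*^2\le1$, so $\mathbb E(\Lambda_*-1)^2\le2\beta$. Finally,
$$\|P-P'\|_{TV}=\mathbb E(1-\Lambda_T^2)_+\le2\,\mathbb E|\Lambda_*-1|,$$
which proves (8).

*Step 2: the edge lengths visit $[0,R]$.* Put $\bar\rho=\mathbb E\rho_T$. Since $0\preceq hL_x\preceq2\vartheta I$ and the noise is centered,
$$\mathbb E\|x_{t+1}\|^2\le\mathbb E\|x_t\|^2-2(1-\vartheta)hk_0s_0\,\mathbb E\sum_{\text{edges}}(r^{ij}_t)^2+h^2nd\omega^2.$$
Sum over $0\le t\le T$ and use $n(T+1)\le4N_eT$ together with (4). This gives $\int r^2d\bar\rho\le R^2/2$. Hence $\bar\rho([0,R])\ge1/2$ for every $\phi\in\mathcal H$.

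*Step 3: the alternatives.* Divide $[0,R]$ into $Q=\lceil1/\epsilon\rceil$ intervals $J_q$ of length $\ell=R/Q\asymp\epsilon$. Let $b_q(r)=\operatorname{dist}(r,\mathbb R\setminus J_q)$. On $[0,R]$, set
$$\phi_\theta=s_0+\gamma\sum_q\theta_qb_q,\qquad\theta\in\{0,1\}^Q.$$
For a small constant $\gamma$, these functions belong to $\mathcal H$ and $\kappa:=DKR^2\gamma\le1$. The constants below do not depend on $\gamma$.

Let $P_\theta$ be the law of the data, and let $\theta^q$ be $\theta$ with its $q$-th bit flipped. The law of $x_{1,\perp}$ does not depend on $\theta$. Flipping the bit changes the drift only at the endpoints of edges with length in $J_q$, and by at most $\kappa\epsilon$ in each entry. Apply Lemma 1 to each of the $d$ independent coordinates. By (7) and (2),
$$\beta\le CnT\ell\,\Psi(\kappa\epsilon)\le C\kappa\,nT\epsilon\Psi(\epsilon)=C\kappa.$$
Thus $\|P_\theta-P_{\theta^q}\|_{TV}\le C\sqrt\kappa$ by (8).

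*Step 4: Assouad's argument with random weights.* Let $W_q=\int rb_q(r)\,\rho_T(dr)$, which is a function of the data.

On $[0,R]$ we have $\sum_qb_q(r)=\operatorname{dist}(r,\ell\mathbb Z)$. By (7), the points of $[0,R]$ with $r\le\alpha$ or $\operatorname{dist}(r,\ell\mathbb Z)\le\alpha\ell$ have $\bar\rho$-measure at most $C\alpha$. Taking $\alpha$ small and using Step 2 gives
$$\sum_q\mathbb E_\theta W_q\ge c\ell.$$

Two distinct edge–time pairs both have length in $J_q$ with probability at most $C\ell^2$. Indeed, if the times differ, apply (7) at the later time. If they agree, apply (7) to an endpoint that belongs to only one of the edges. Therefore
$$\mathbb E_\theta\,\rho_T(J_q)^2\le C\ell^2+\frac{C\ell}{nT}\le C\ell^2,\qquad\text{so}\qquad \mathbb E_\theta W_q^2\le C\ell^4.$$
By the Cauchy–Schwarz inequality, for small enough $\gamma$,
$$\sum_q\int W_q\,d(P_\theta\wedge P_{\theta^q})\ge c\ell-CQ\ell^2\kappa^{1/4}\ge\frac{c\ell}2.\tag{9}$$

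For any estimator and any data, the losses on $J_q$ against $\phi_\theta$ and $\phi_{\theta^q}$ add up to at least $\gamma W_q$. By (9), the risk averaged over $\theta$ is at least $c\gamma\ell/4$, which is of order $\epsilon$. ∎

### Proof of Theorem 2

Let $\mathcal D=\mathcal H-\phi$ and $\hat\psi=\hat\phi_T-\phi$. Order the indices $\tau=(t,a)$ lexicographically, and put
$$w_\tau=w_t^{(a)},\qquad\delta_\tau(\psi)=F_\psi(x_t)^{(a)},\qquad\delta_\tau^{ij}=\delta_{\tau,i}-\delta_{\tau,j}.$$
The vector $\delta_\tau(\psi)$ is determined by earlier noise, and its entries sum to zero. The $\tau$-th term of (5) at $\phi+\psi$ equals $\log(2\omega-\operatorname{osc}(w_\tau-\delta_\tau(\psi)))$.

With the norm $|\psi|_*=2DKR\|\psi\|_\infty$, we have $\operatorname{osc}\delta_\tau(\psi)\le|\psi|_*$. On $\mathcal D$ this norm is at most $\bar u:=\max\{1,2DKRS_0\}$. For $0<u\le\bar u$, choose by (A2) a $u$-net $\mathcal N_u\subset\mathcal D$ with $\log(1+|\mathcal N_u|)\le C/u$. Let $\psi^u$ denote a net point nearest to $\psi$.

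*Step 1: large errors violate the noise bound.* Put
$$\Psi_0(u)=\min\{u,nu^2\},\qquad M(\psi,u)=\frac1n\#\{(\tau,i,j):|\delta_\tau^{ij}(\psi)|>u\}.$$
We show that
$$\mathbb EM(\hat\psi,u)\le\frac{C}{u\Psi_0(u)},\qquad 0<u\le\bar u.\tag{10}$$

Fix $\delta\in\mathbb R^n$ with median $\mu$. Let $m$ be the number of entries with $|\delta_i-\mu|>3u$. At most $2mn$ ordered pairs have $|\delta_i-\delta_j|>6u$.

Suppose at least $m/2$ entries are below $\mu-3u$; the other case is symmetric. At least $n/2$ entries are at least $\mu$. If $w_i\ge\omega-u$ for some $i$ in the first group and $w_j\le-\omega+u$ for some $j$ in the second, then $\operatorname{osc}(w-\delta)>2\omega+u$. By Assumption 4, with $\alpha=cmu\le\beta=cnu$,
$$\mathbb P\big(\operatorname{osc}(w-\delta)\le2\omega+u\big)\le1-(1-e^{-\alpha})(1-e^{-\beta})\le e^{-\alpha\min\{1,\beta\}/6}.$$
For the last inequality, bound the middle expression by $2e^{-\alpha}$ when $\alpha\ge2$. Otherwise use $1-e^{-\alpha}\ge\alpha/3$ and $1-e^{-\beta}\ge\min\{1,\beta\}/2$.

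Successive conditioning now gives, for each fixed $\psi$,
$$\mathbb E\Big[e^{c\Psi_0(u)M(\psi,6u)}\prod_\tau\mathbf 1\{\operatorname{osc}(w_\tau-\delta_\tau(\psi))\le2\omega+u\}\Big]\le1.$$
The objective (5) is finite at $\hat\phi_T$, so all the indicators equal one at $\hat\psi^u$. Also $M(\hat\psi,7u)\le M(\hat\psi^u,6u)$. Summing over the net gives
$$\mathbb Ee^{c\Psi_0(u)M(\hat\psi,7u)}\le|\mathcal N_u|.$$
Jensen's inequality and a rescaling of $u$ prove (10).

*Step 2: the barrier controls small errors.* Set $u_0=\epsilon$ if $T\le n$, and $u_0=\sqrt{\epsilon/n}$ if $T>n$. We show that
$$\mathbb E\sum_{\tau,i,j}\min\{|\delta_\tau^{ij}(\hat\psi)|,u_0\}^2\le Cn^2T\epsilon^2.\tag{11}$$
This is trivial for $T\le n$. Let $T>n$ and $\mathcal L=\log(e/(n\epsilon))$. Then $\epsilon<u_0<1/n$, and (2) reads $n^2T\epsilon^3\mathcal L=1$.

Let $G_\tau=2\omega-\operatorname{osc}(w_\tau)$ and $\bar G_\tau=\max\{G_\tau,\epsilon\}$. The joint density of $\omega-\max w_\tau$ and $\omega+\min w_\tau$, at $s,s'>0$ with $s+s'<2\omega$, is
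$$n(n-1)\,g(\omega-s)\,g(s'-\omega)\Big(\int_{s'-\omega}^{\omega-s}g\Big)^{n-2}.$$
So the density of $G_\tau$ at $s$ is at most $Cn^2s$, and it is at least $cn^2s$ for $s\le2/(Vn)$. Integrating these bounds, and using $\bar G_\tau^{-2}\le n^2$ when $G_\tau\ge1/n$, gives
$$\mathbb E\sum_\tau\bar G_\tau^{-2}\le\frac C{\epsilon^3},\qquad\mathbb E\sum_\tau\log\frac{\bar G_\tau}{G_\tau}\le\frac C\epsilon,\qquad\mathbb E\max\{G_\tau,u_0\}^{-2}\ge cn^2\mathcal L.\tag{12}$$

Let $I_\tau$ and $J_\tau$ be the positions of the largest and smallest entries of $w_\tau$. By exchangeability, $(I_\tau,J_\tau)$ is uniform on ordered pairs of distinct agents and is independent of $G_\tau$. Define
$$Z_\tau(\psi)=\delta_\tau^{I_\tau J_\tau}(\psi)/\bar G_\tau .$$
This variable is linear in $\psi$, and $|Z_\tau(\psi)|\le|\psi|_*/\bar G_\tau$. Its law is symmetric, conditionally on the earlier noise and on the whole sequence $(G_{\tau'})$.

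Evaluating the oscillation at the pair $(I_\tau,J_\tau)$ gives
$$2\omega-\operatorname{osc}(w_\tau-\delta_\tau(\psi))\le G_\tau+\delta_\tau^{I_\tau J_\tau}(\psi)\le\bar G_\tau(1+Z_\tau(\psi)).$$
Write $\hat Z_\tau=Z_\tau(\hat\psi)$. Comparing the objective (5) at $\hat\phi_T$ and at $\phi$, we obtain
$$\hat Z_\tau>-1\ \text{ for all }\tau,\qquad\sum_\tau\log(1+\hat Z_\tau)\ge-\sum_\tau\log\frac{\bar G_\tau}{G_\tau}.\tag{13}$$

Put $Z_\tau^0=Z_\tau(\hat\psi^\epsilon)$, $Z_\tau'=\hat Z_\tau-Z_\tau^0$ and $Y_\tau=Z_\tau^0\mathbf 1\{|Z_\tau^0|\le2\}$. Then $|Z_\tau'|\le\epsilon/\bar G_\tau\le1$. We use $\log(1+z)\le z-z^2/8$ on $(-1,3]$, together with $\hat Z_\tau^2\ge(Z_\tau^0)^2/2-(Z_\tau')^2$. Inequality (13) then yields
$$\begin{aligned}\frac1{32}\sum_\tau Y_\tau^2\le{}&\sum_\tau\Big(Y_\tau-\frac{Y_\tau^2}{32}\Big)+\sum_\tau Z_\tau'+\sum_\tau\Big((Z_\tau')^2+\log\frac{\bar G_\tau}{G_\tau}\Big)\\&+\sum_{\tau:\,|Z_\tau^0|>2}\big(1+\log(1+\hat Z_\tau)\big).\end{aligned}$$
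Each of the four sums on the right has expectation at most $C/\epsilon$, for the following reasons.

1. A symmetric variable satisfies $\mathbb Ee^{\lambda Y-\lambda^2Y^2/2}\le1$. Apply this conditionally with $\lambda=1/16$ at each fixed point of $\mathcal N_\epsilon$, and then use (A4).

2. Condition on $(G_\tau)$. By Azuma's inequality, the process $\sum_\tau Z_\tau(\psi)$ is sub-Gaussian for the metric $(\sum_\tau\bar G_\tau^{-2})^{1/2}|\cdot|_*$. By (A2) and (12), the expectation is at most $C\epsilon^{-3/2}\int_0^\epsilon u^{-1/2}du\le C/\epsilon$.

3. This follows from $|Z'_\tau|\le\epsilon/\bar G_\tau$ and (12).

4. For fixed $\psi$ and $z>0$, symmetry shows that the nonnegative product
$$\prod_\tau\big(1+\operatorname{sign}(Z_\tau(\psi))\,\mathbf 1\{|Z_\tau(\psi)|>z\}\big)$$
has mean one. Take $u=2^k\epsilon\le\bar u$ with $k\ge0$, and $z=2^k+1$. By (13), $Z_\tau(\hat\psi^u)>-z$ for every $\tau$. So at $\hat\psi^u$ the product equals $2^{N_k}$, where $N_k=\#\{\tau:|Z_\tau(\hat\psi^u)|>z\}$. Summing over $\mathcal N_u$ gives $\mathbb EN_k\le C2^{-k}/\epsilon$. The fourth sum has $N_0$ terms, and at most $N_k$ indices have $\hat Z_\tau>2^{k+1}+1$. No index does when $2^k\epsilon>\bar u$. Since
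$$\log(1+y)\le\log4+\sum_{k\ge0}\mathbf 1\{y>2^{k+1}+1\},$$
the fourth sum is at most $C\sum_kN_k$.

Together with the bound on $\mathbb EN_0$, this proves
$$\mathbb E\sum_\tau\min\{(Z_\tau^0)^2,1\}\le C/\epsilon.$$

Now condition only on the earlier noise. For $y\ge0$ we have $\min\{y^2/\bar G_\tau^2,1\}\ge\min\{y,u_0\}^2/\max\{G_\tau,u_0\}^2$. By (12), for fixed $\psi$ the conditional mean of $\min\{Z_\tau(\psi)^2,1\}$ is therefore at least
$$c\,\mathcal L\sum_{i,j}\min\{|\delta_\tau^{ij}(\psi)|,u_0\}^2.$$
Applying (A4) over $\mathcal N_\epsilon$ gives
$$\mathbb E\sum_{\tau,i,j}\min\{|\delta_\tau^{ij}(\hat\psi^\epsilon)|,u_0\}^2\le\frac C{\epsilon\mathcal L}=Cn^2T\epsilon^2.$$
Replacing $\hat\psi^\epsilon$ by $\hat\psi$ changes each minimum by at most $\epsilon$. This proves (11).

*Step 3: combining the two ranges.* The entries of $\delta_\tau$ sum to zero, so $\sum_i|\delta_{\tau,i}|^p\le n^{-1}\sum_{i,j}|\delta_\tau^{ij}|^p$. For $0\le y\le\bar u$,
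$$y^p=\min\{y,u_0\}^p+\int_{u_0}^{\bar u}pu^{p-1}\mathbf 1\{y>u\}\,du.$$
By (10), (11) and Jensen's inequality,
$$nT\,\mathbb E\,\mathcal E_p(\hat\phi_T)\le CnT\epsilon^p+C\int_{u_0}^{\bar u}\frac{u^{p-2}}{\Psi_0(u)}\,du.$$
The range $u<1/n$ occurs only when $T>n$. It contributes at most
$$\frac{u_0^{p-3}}n=nT\epsilon^p\,\mathcal L\,(n\epsilon)^{(3-p)/2}\le CnT\epsilon^p.$$
On the remaining range, $u\ge\max\{\epsilon,1/n\}$ and the integrand is $u^{p-3}$. For $p<2$ it contributes at most $C\epsilon^{p-2}\le CnT\epsilon^p$. For $p=2$ it contributes at most $C\log n$. ∎

To pass from the drift to the coupling function without losing the logarithmic gain, we compare empirical and conditional norms one level at a time.

**Lemma 2.** *Let $X_1,\dots,X_m$ be adapted random seminorms with $X_k(\psi)\le C|\psi|_*$. Let $A(\psi)=\sum_kX_k(\psi)^p$, and let $\tilde A(\psi)$ be the sum of the successive conditional means of these terms. For $0<\eta\le1$, there is a variable $\Xi\ge0$ with $\mathbb E\Xi\le C(m\eta^p+\eta^{p-2})$ such that*
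$$A(\psi)\le C\tilde A(\psi)+\Xi\quad\text{and}\quad\tilde A(\psi)\le CA(\psi)+\Xi\qquad\text{for all }\psi\in\mathcal D.$$

*Proof.* Rescale so that $X_k\le|\cdot|_*$. Let $N(\psi,u)=\#\{k:X_k(\psi)>u\}$, and let $\tilde N(\psi,u)$ be the corresponding sum of conditional probabilities. For each level $u=2^j\eta\le\bar u$ with $j\ge0$, apply (A4) to $N(\psi,2u)$ over $\psi\in\mathcal N_u$. Passing to the nearest net point gives, for all $\psi\in\mathcal D$,
$$N(\psi,3u)\le2\tilde N(\psi,u)+\Xi_u,\qquad\tilde N(\psi,3u)\le2N(\psi,u)+\Xi_u,$$
where $\Xi_u\ge0$ and $\mathbb E\Xi_u\le C/u$. Multiply by $u^p$ and sum over the levels. For $0\le y\le\bar u$,
$$y^p\le C\eta^p+C\sum_uu^p\mathbf 1\{y>3u\},\qquad\sum_uu^p\mathbf 1\{y>u\}\le2y^p.$$
Since $\sum_uu^{p-1}\le\eta^{p-2}\sum_uu\le C\eta^{p-2}$, the lemma follows. ∎

### Proof of Theorem 3

By greedy coloring, split the edges into at most $2D$ matchings. Also split the agents into at most $D^2+1$ classes, within each of which the closed neighborhoods are disjoint.

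Within one matching, the seminorms $|r_t^{ij}\psi(r_t^{ij})|$ depend on disjoint parts of $w_{t-1}$, given $x_{t-1}$. The same holds for the seminorms $\|F_\psi(x_t)_i\|$ within one class of agents. Reveal these parts one at a time, and reveal the rest of $w_{t-1}$ with the last of them. The conditional means in Lemma 2 are then the means given $x_{t-1}$.

Take $\eta=(nT)^{-1/2}$. Apply Lemma 2 to each matching, then Proposition 2(a), and then Lemma 2 to each class of agents. The inequalities hold simultaneously on $\mathcal D$. So every estimator $\tilde\phi$ with values in $\mathcal H$ satisfies
$$\mathbb E\|\tilde\phi-\phi\|_{p,\rho_T}^p\le C\,\mathbb E\,\mathcal E_p(\tilde\phi)+C(nT)^{-p/2}.\tag{14}$$

The upper bound follows from Theorem 2 and $\epsilon\ge(nT)^{-1/2}$. For $T\ge n$, (3) gives $nT\epsilon^2\ge c(T/n)^{1/4}$. Hence the last term of (6) is $O(\epsilon^2)$ when $T\ge n\log^4n$. Theorem 1 supplies the lower bound. ∎

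### Proof of Theorem 4

For fixed $n$, we have $\epsilon\asymp(T\log T)^{-1/3}$. It suffices to treat large $T$, because the loss is bounded on $\mathcal H$ and the minimax risk in this norm is nonincreasing in $T$.

*Upper bound.* By Proposition 1, there is an integer $k\le C\log T$ such that, for all $\psi\in\mathcal D$ and $t\ge k$,
$$\mathbb E\big[\|F_\psi(x_t)\|^2\,\big|\,x_{t-k}\big]\ge\mathbb E_\pi\|F_\psi\|^2-\frac CT.$$
Apply Lemma 2, with $p=2$ and $\eta=T^{-1/2}$, to each residue class modulo $k$ of the times $k,\dots,T$. The error terms have total expectation at most $Ck$. By Proposition 2(b), every estimator with values in $\mathcal H$ satisfies
$$\mathbb E\|\tilde\phi-\phi\|_{2,\rho}^2\le C\,\mathbb E\,\mathcal E_2(\tilde\phi)+\frac{C\log T}T.\tag{15}$$
Theorem 2 completes the upper bound.

*Lower bound.* Use the alternatives from the proof of Theorem 1, with $\gamma$ so small that $\|P_\theta-P_{\theta^q}\|_{TV}\le1/2$. Condition (4) is unnecessary here, because all distances lie in $[0,R]$.

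Write $\bar\rho_\theta=\mathbb E_\theta\rho_T$. The measure $\int\rho_T\,d(P_\theta\wedge P_{\theta^q})$ lies below both $\bar\rho_\theta$ and $\bar\rho_{\theta^q}$. Hence the expected losses on $J_q$ under $\theta$ and $\theta^q$, measured in $\|\cdot\|_{1,\bar\rho_\theta}$ and $\|\cdot\|_{1,\bar\rho_{\theta^q}}$, add up to at least
$$\frac\gamma2\int W_q\,d(P_\theta\wedge P_{\theta^q}).$$
By (9), every relative estimator has $\max_\theta\mathbb E_\theta\|\tilde\phi-\phi_\theta\|_{1,\bar\rho_\theta}\ge c\epsilon$.

We may assume that $\tilde\phi$ takes values in $[s_0,s_0+\gamma\ell]$, since clipping reduces the loss against every $\phi_\theta$. Proposition 1 shows that $\bar\rho_\theta$ is within $C/T$ in total variation of the stationary distribution $\rho$ for $\phi_\theta$. Replacing $\bar\rho_\theta$ by $\rho$ therefore changes the loss by at most $C\epsilon/T$. Since $\|\cdot\|_{2,\rho}\ge\|\cdot\|_{1,\rho}$, the claim follows. ∎

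### Proof of Proposition 3

Choose measurably a function $\tilde\phi\in\mathcal H$ such that all entries of $(x_{t+1}-x_t)/h-F_{\tilde\phi}(x_t)$ lie in $[-\omega,\omega]$ for $1\le t\le T$. The true coupling is one such function. Put $\tilde\psi=\tilde\phi-\phi$.

At the net point $\tilde\psi^u$, all residuals lie in $[-\omega-u,\omega+u]$. For fixed $\psi$, each entry with $|\delta_{\tau,i}(\psi)|>2u$ violates this bound with conditional probability at least $cu$, independently over $i$. The net argument of Step 1 in the proof of Theorem 2 therefore gives
$$\mathbb E\,\#\{(\tau,i):|\delta_{\tau,i}(\tilde\psi)|>3u\}\le C/u^2.$$
Integrate over the levels $u\ge(nT)^{-1/2}$. This yields $\mathbb E\,\mathcal E_p(\tilde\phi)\le C(nT)^{-p/2}$ for $p<2$, and $\mathbb E\,\mathcal E_2(\tilde\phi)\le C\log(nT)/(nT)$. The upper bounds follow from (14) and (15).

For the lower bound, the estimate $H^2\le mV\eta$ in the proof of Lemma 1 holds without projection. The proof of Theorem 1 therefore applies with $\Psi(u)=u$ and $\epsilon=(nT)^{-1/2}$. ∎
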